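# THE FUNCTIONS THAT A DOUBLE BRACKET FLOW COMPUTES IN STEADY STATE

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functions of a constant input $u\in\mathbf R^k$ can be read from the limit of $\dot H=[H,[H,N]]$, when the encoding and the readout are rational and the answer must be exact for almost every input and initial state. They are precisely the semialgebraic functions all of whose algebraic conjugates are real. Each is obtained with $H$ of rank one, $N$ affine in $u$, and a ratio of two linear readouts. Adding a Lax term $[\Omega,H]$ gives every semialgebraic function. This is all that a polynomial system with rational readout can compute at an exponentially stable, almost globally attracting equilibrium. We also bound the size of a realization. For example, a double bracket system with affine encoding and continuous readout which solves the $n$ by $n$ assignment problem needs matrices of order greater than $n!/\sqrt n$.

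## Introduction

Brockett [1] showed that one equation, $\dot H=[H,[H,N]]$, will sort, diagonalize and solve linear programs, and many related flows have since been studied [2]. His paper also raises two general questions. One asks for a realization theory in which only the steady state response to constant inputs is prescribed, with discontinuous responses allowed. The other asks how complex a system must be to produce a given response, such as a sorted list. We answer the first for the double bracket equation, and for polynomial systems which settle at an exponentially stable equilibrium. We answer the second for sign tests, linear programming and sorting. Throughout, a null set of inputs and of initial states is disregarded.

The main result, theorem 1, says that with rational encodings and readouts the double bracket equation is limited by a single algebraic condition. It computes a function if and only if the function is semialgebraic and satisfies a polynomial equation having only real roots. Thus it can solve a linear program all of whose data are inputs, but it cannot extract a cube root. Theorem 2 shows that a Lax term removes the restriction on the roots. Both rest on lemma 2, which reproduces the leading eigenprojection of any symmetric polynomial matrix, exactly and up to a constant factor, as a block of the leading eigenprojection of an affine one. Theorems 3, 4 and 5 concern size.

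The closest earlier work is of three kinds: (i) the theorem of Cook *et al.* [3] that models built from affine Hermitian matrices are universal *approximators*, (ii) the realization of algebraic functions by polynomial systems on a restricted basin of attraction, due to Hemery and Fages [4], and (iii) the theory of symmetric determinantal representations [5,6,7,8]. We return to these in the last section.

## Steady States

Let $K=\mathbf R(u_1,\dots,u_k)$. A statement holds for *generic* $u$ if it holds off the zero set of a nonzero polynomial. We use standard facts about semialgebraic sets [9]. They are closed under projection and have finitely many components, and those without interior lie in algebraic hypersurfaces.

A *double bracket system of size $m$* consists of symmetric $m$ by $m$ matrices $Q(u)$, $N(u)$ and a readout $h$:

$$\dot H=[H,[H,N(u)]]\quad;\quad H(0)=\Theta^TQ(u)\Theta\quad;\quad y=h(H,u).\tag{1}$$

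It *computes* $\Phi$ if, for almost every $u$ and almost every orthogonal $\Theta$, the readout is defined at $(H(\infty),u)$ and equals $\Phi(u)$. Functions which agree almost everywhere are identified.

We first record the known limiting behavior, allowing repeated eigenvalues. Write $N=\sum\mu_iP_i$ with $\mu_1>\dots>\mu_r$, where $P_i$ projects onto an eigenspace $E_i$ of dimension $m_i$. Cut the decreasing list of eigenvalues of $Q$ into consecutive blocks of lengths $m_1,\dots,m_r$. Let $\mathcal M$ be the set of symmetric matrices which preserve each $E_i$ and have the $i$th block as their spectrum on it. The group $G=\prod O(E_i)$ acts transitively on $\mathcal M$.

**Lemma 1:** If $\Theta$ has the Haar distribution, then $H(\infty)$ lies in $\mathcal M$ almost surely and has the $G$-invariant distribution there.

**Proof** (Compare with [1,2].): The flow is an analytic gradient flow on a compact manifold. By Łojasiewicz's theorem each solution converges to an equilibrium, that is, to a matrix commuting with $N$. In a common eigenbasis the linearization has eigenvalues $-(h_{aa}-h_{bb})(n_{aa}-n_{bb})$. At an equilibrium outside $\mathcal M$ one of these is positive. The points converging to such equilibria form a null set, by the center-stable manifold theorem in the form given in [10]. Finally, the flow and the distribution of $H(0)$ are invariant under $G$. ∎

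The rank one case can be solved explicitly. Let $A=N+\Omega$ with $N$ symmetric and $\Omega$ skew symmetric. If $\dot x=Ax$, then $H=xx^T/|x|^2$ satisfies

$$\dot H=[H,[H,N]]+[\Omega,H].\tag{2}$$

Call an eigenvalue of $A$ *dominant* if it is real, algebraically simple, and greater than the real parts of all the others. The orthogonal projection onto its eigenvector will be written $\Pi(A)$. It is an exponentially stable equilibrium of (2) on the manifold of rank one projections. It attracts every solution for which $x(0)$ lies off a certain hyperplane.

## An Affine Eigenvalue Problem

The next lemma replaces polynomial encodings by affine ones. Its chain of orthogonal matrices is borrowed from the Feynman–Kitaev clock construction [11]. Here both ends of the chain are constrained. The leading eigenvector then follows the shortest great circle between two subspaces, at constant speed.

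**Lemma 2:** Let $S(u)$ be a symmetric $n$ by $n$ matrix with polynomial entries. There exist an affine symmetric matrix $N(u)$ and a constant $w>0$ with the following property. At every $u$ for which $S(u)$ has a dominant eigenvalue, so does $N(u)$, and the upper left $n$ by $n$ block of $\Pi(N(u))$ is $w\,\Pi(S(u))$.

**Proof:** Put $z=(1,u)$, $\rho=|z|$ and $\omega=z/\rho$. Choose an even $d\ge2$ which is at least the degree of $S$. Then

$$B(\omega)=\epsilon\,(\rho^{-d}S(u)+\kappa|\omega|^dI)=\sum B_{i_1\dots i_d}\,\omega_{i_1}\cdots\omega_{i_d}$$

is a form of degree $d$ with constant symmetric coefficients. Take $\kappa$ so large that $B$ is positive definite on the unit sphere. The number $\epsilon>0$ is chosen below. The matrices $B$ and $S$ have the same eigenspaces, in the same order.

Choose real symmetric $l$ by $l$ matrices $\gamma_0,\dots,\gamma_k$ with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I$. Tensor products of the two real Pauli matrices and the identity will do. Then $\gamma(\omega)=\sum\omega_i\gamma_i$ is orthogonal. For a fixed unit vector $e$ we have $\langle\gamma_ie,\gamma(\omega)e\rangle=\omega_i$.

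Let $Z=\mathbf R^n\otimes(\mathbf R^l)^{\otimes d}\otimes\mathbf R^2$, and let $\Gamma_j(\omega)$ be $\gamma(\omega)$ acting on the $j$th factor $\mathbf R^l$. Define constant maps from $\mathbf R^n$ to $Z$ by

$$V\xi=\xi\otimes e^{\otimes d}\otimes e_1,\qquad W_0\xi=\sum B_{i_1\dots i_d}\xi\otimes\gamma_{i_1}e\otimes\dots\otimes\gamma_{i_d}e\otimes e_1 .$$

Take $\epsilon$ so small that $\|W_0\|<1$, and set

$$W\xi=W_0\xi+(I-W_0^TW_0)^{1/2}\xi\otimes e^{\otimes d}\otimes e_2 .$$

Then $V$ and $W$ are isometries, and

$$W^T\Gamma_d(\omega)\cdots\Gamma_1(\omega)V=B(\omega),\qquad 0<B(\omega)<I.\tag{3}$$

Let $Y$ be the space of chains $x=(x_0,\dots,x_d)\in Z^{d+1}$ with $x_0=V\xi$ and $x_d=W\eta$ for some $\xi,\eta\in\mathbf R^n$. Give it the norm

$$\|x\|^2=\tfrac12|x_0|^2+|x_1|^2+\dots+|x_{d-1}|^2+\tfrac12|x_d|^2 .$$

Let $N(u)$ be the symmetric operator on $Y$ with quadratic form

$$\sum_{j=1}^d\langle x_j,\Gamma_j(z)x_{j-1}\rangle .\tag{4}$$

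The space $Y$ is independent of $u$ and $\Gamma_j(z)$ is linear in $z$, so $N$ is affine.

In the appendix we show that $x\mapsto\xi$ is an isomorphism from the top eigenspace of $N$ onto that of $B$, and that $\|x\|^2=d|\xi|^2$ on this eigenspace. Using orthonormal coordinates on $Y$ which begin with $\xi/\sqrt2$, we obtain the lemma with $w=1/(2d)$. ∎

## The Realization Theorem

Call $\Phi:\mathbf R^k\to\mathbf R$ *totally real* if it is semialgebraic and there is a monic $p\in K[y]$ such that, for generic $u\in\mathbf R^k$, all roots of $p(u,\cdot)$ are real and $\Phi(u)$ is one of them. Say that $\Phi$ is *of bounded type* if, in addition, $p$ can be chosen with its roots in a bounded interval independent of $u$.

Let $\mathcal A$ be the set of functions $\operatorname{tr}(C\,\Pi(S(u)))$, where $C$ is constant and $S$ is a symmetric matrix over $K$ having a dominant eigenvalue for generic $u$. Multiplying $S$ by the square of a common denominator and applying lemma 2, we may always take $S$ to be affine. We have

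$$\Pi(S\otimes I+I\otimes S')=\Pi(S)\otimes\Pi(S').\tag{5}$$

Hence finitely many elements of $\mathcal A$ can be read from one matrix. The readouts $C\otimes I+I\otimes C'$ and $C\otimes C'$ show that $\mathcal A$ is an algebra. It contains the constants.

For a nonzero polynomial $g$, the choice $S=\operatorname{diag}(g,-g)$ gives the indicator function of $\{g>0\}$. Thus $\mathcal A$ contains the indicator function of every semialgebraic set.

We write $S^{[j]}$ for the action of $S$ as a derivation on the $j$th exterior power. It is linear in $S$. Its eigenvalues are the sums of $j$ eigenvalues of $S$ with distinct indices.

**Lemma 3:** Suppose that a monic $p\in K[y]$ of degree $r$ has roots $1>\alpha_1>\dots>\alpha_r>0$ for generic $u$. Then each $\alpha_j$ belongs to $\mathcal A$.

**Proof:** We factor Hermite forms into sums of squares, as in [5,6]. Put $v_i=(1,\alpha_i,\dots,\alpha_i^{r-1})^T$ and

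$$G_1=\sum\alpha_iv_iv_i^T,\qquad G_0=\sum(1-\alpha_i)v_iv_i^T .$$

These matrices are symmetric in the roots, so their entries lie in $K$. They are generically positive definite. Gaussian elimination diagonalizes them by congruence over $K$, and by Artin's theorem the diagonal entries are sums of squares in $K$. Therefore $G_a=F_a^TF_a$ for rectangular matrices $F_a$ over $K$. Let

$$F=\begin{bmatrix}F_1\\F_0\end{bmatrix},\qquad C=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad P=F(F^TF)^{-1}F^T,\qquad S=PCP .$$

Since $F^TCF=G_1$ and $F^TF=G_0+G_1$, the eigenvalues of $S$ on the range of $F$ are the roots of $\det(G_1-y(G_0+G_1))$. These are the $\alpha_i$. The remaining eigenvalues are zero.

If $x_i$ is a unit eigenvector for $\alpha_i$, then $\langle x_i,Cx_i\rangle=\alpha_i$. For $j\le r$ the dominant eigenvector of $S^{[j]}$ is $x_1\wedge\dots\wedge x_j$, and

$$\operatorname{tr}(C^{[j]}\Pi(S^{[j]}))=\alpha_1+\dots+\alpha_j .$$

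Now take differences. ∎

**Theorem 1:** For $\Phi:\mathbf R^k\to\mathbf R$ the following are equivalent.

(a) $\Phi$ is computed by a system (1) in which $Q$, $N$ and $h$ are rational.

(b) $\Phi$ is totally real.

(c) $\Phi$ is computed by a system (1) with $Q=\operatorname{diag}(1,0,\dots,0)$ and $h=\operatorname{tr}(CH)/\operatorname{tr}(C'H)$, where $C,C'$ are constant and $N$ is affine with a dominant eigenvalue for generic $u$.

Moreover, $\Phi$ can be computed with constant $Q$, rational $N$ and $h=\operatorname{tr}(CH)$ if and only if it is of bounded type. In that case $Q$ and $N$ can be taken as in (c).

**Proof:** Suppose that $\Phi$ is of bounded type. Replace $p$ by its squarefree part, and make an affine change of $y$ which puts its roots in $(0,1)$. Then

$$\Phi=\sum_j\alpha_j\,1_{\{\Phi=\alpha_j\}},$$

which lies in $\mathcal A$ by lemma 3. By the remarks following (2), $\Phi$ is computed with a linear readout and with $Q,N$ as in (c).

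If $\Phi$ is totally real, then $\Phi/(1+\Phi^2)$ and $1/(1+\Phi^2)$ are of bounded type, as one sees by applying the same maps to all roots of $p$. Their ratio is $\Phi$. Thus (b) implies (c), and (c) clearly implies (a).

Assume (a), and write $h=h_1/h_2$ with $h_1,h_2$ polynomials. By lemma 1, for almost every $u$,

$$\Phi(u)=\int_{\mathcal M}h_1h_2\Big/\int_{\mathcal M}h_2^2 ,\tag{6}$$

and the denominator is positive.

Consider the squarefree parts, over $K$, of the characteristic polynomials of $N$ and $Q$. Remove a hypersurface containing all poles and the zeros of the two discriminants. Let $U$ be one of the finitely many remaining components. On $U$ the distinct eigenvalues $\mu_i$ of $N$ and $\lambda_j$ of $Q$ are analytic and semialgebraic, and have constant multiplicities. They generate a finite field extension $L$ of $K$. The matrices

$$P_i=\prod_{j\ne i}\frac{N-\mu_jI}{\mu_i-\mu_j}$$

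have entries in $L$.

The blocks $H_i=P_iHP_i$ of a random element of $\mathcal M$ are independent. The mean of $H_i^{\otimes s}$ is an $O(E_i)$-invariant tensor on $E_i$ which depends polynomially on the $\lambda_j$. By the first fundamental theorem of invariant theory, its entries are polynomials in the $\lambda_j$ and the entries of $P_i$. These polynomials are determined by the multiplicities. Both integrals in (6) therefore lie in $L$, and so does $\Phi|_U$. In particular $\Phi$ is semialgebraic.

Since $L$ is algebraic over $K$, we have $\Phi|_U=R(u,\mu,\lambda)$, where $R$ is a polynomial in $\mu,\lambda$ with coefficients in $K$. Form

$$p_U(y)=\prod_{\sigma,\tau}\big(y-R(u,\sigma\mu,\tau\lambda)\big),$$

where $\sigma$ and $\tau$ run over all permutations. By the theorem on symmetric functions, $p_U\in K[y]$. At a generic point of $\mathbf R^k$, whether or not it lies in $U$, the roots of $p_U$ are values of $R$ at eigenvalues of real symmetric matrices. They are therefore real. The product of the $p_U$ establishes (b).

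Finally, let $Q$ be constant and $h=\operatorname{tr}(CH)$. Then $\Phi|_U=\sum q_i\operatorname{tr}(CP_i)$, where $q_i$ is the mean of the $i$th block of eigenvalues of $Q$. We may take

$$p_U(y)=\prod_\sigma\Big(y-\sum_i q_i\operatorname{tr}(CP_{\sigma(i)})\Big).$$

Its roots are bounded because $\|\sum q_iP_{\sigma(i)}\|\le\|Q\|$. ∎

By (5), the theorem applies to vector valued functions one coordinate at a time. It covers sorted lists, eigenvalues of symmetric matrices, and all semialgebraic piecewise rational functions. The last class includes the solution of $\max\{\langle c,x\rangle: Ax\le b\}$ as a function of $(A,b,c)$, set equal to zero where there is no optimum.

The proof of (b) from (a) also applies when the system is correct only on an open set of inputs. Hence no rational double bracket system computes $u^{1/3}$, even on an interval, since the irreducible polynomial $y^3-u$ would have to divide $p$. For the same reason none computes the Perron root of a general positive $3$ by $3$ matrix.

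## Adding a Lax Term

We now allow $\Omega\neq0$ in (2). Call a function *dominant* if it is, for generic $u$, the dominant eigenvalue of a real affine matrix. Dominant functions are semialgebraic and include all affine functions. Let $\mathcal R$ be the ring they generate.

**Lemma 4:** For each semialgebraic function $\psi$ there exist a nonzero polynomial $g$ and $a_1,\dots,a_s\in\mathcal R$ such that $g(u)\psi(u)\in\{a_1(u),\dots,a_s(u)\}$ for generic $u$.

**Proof:** The graph of $\psi$ lies in a hypersurface. After clearing denominators, $g\psi$ is generically either zero or a root of a monic squarefree $p\in\mathbf R[u][y]$ with nonzero constant term. We put zero in the list, and suppose that $p$ has degree $r\ge1$.

Write the companion matrix of $p$ as a product $B_d\cdots B_1$ of rectangular affine matrices, with $d$ even. For large $d$ this can be done with $B_jx=x\otimes(1,u)$ for $j<d$ and $B_d$ constant. The block cyclic matrix $A$ with blocks $B_j$ is affine, and

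$$\det(tI-A)=t^b\,p(u,t^d)$$

for some integer $b\ge0$. Off a hypersurface, its $rd$ nonzero eigenvalues $t_i$ are simple and occur in pairs $\pm t$.

Pick one point in each component of the complement of this hypersurface. Choose $c\in\mathbf C$ so that, at each of these points, the $ct_i$ have distinct real parts and distinct imaginary parts. This excludes only finitely many real lines of values of $c$. The function $\prod_{i\ne j}\operatorname{Re}c(t_i-t_j)$ is analytic and semialgebraic on each component, as is its analog for imaginary parts. The same distinctness therefore holds for generic $u$.

Let $s_1>\dots>s_{rd/2}$ be the positive real parts. For $j\le rd/2$, the matrix $T=cA^{[j]}$ has a simple eigenvalue of real part $s_1+\dots+s_j$, and its other eigenvalues have smaller real parts. The real linear map

$$X\mapsto\tfrac12(TX+XT^*)$$

on Hermitian matrices is affine in $u$. Its eigenvalues are $(\tau+\bar\tau')/2$, where $\tau,\tau'$ run over the eigenvalues of $T$. Hence $s_1+\dots+s_j$ is dominant, and $s_j\in\mathcal R$.

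Replacing $c$ by $-ic$ shows that the positive imaginary parts $s'_l$ also lie in $\mathcal R$. Every real root of $p$ is one of the finitely many functions $\operatorname{Re}\big(c^{-d}(\pm s_j\pm is'_l)^d\big)$, and these belong to $\mathcal R$. ∎

**Lemma 5:** Let $\nu=(\nu_1,\dots,\nu_l)$ consist of dominant functions, and let $N(v)=N_0+\sum v_iN_i$ be symmetric. There is a real affine matrix $A(u)$ such that, for generic $u$, if $N(\nu(u))$ has a dominant eigenvector $\xi$, then $A(u)$ has a dominant eigenvector of the form $\xi\otimes\zeta$.

**Proof:** Adding multiples of $I$ to $N_1,\dots,N_l$ changes neither the eigenspaces of $N(v)$ nor their order. We may therefore take these matrices to be positive definite. Let $A_i(u)$ be affine with dominant eigenvalue $\nu_i$. Let it act on the $i$th factor of the tensor product of the underlying spaces, and put

$$A=N_0\otimes I+\sum N_i\otimes A_i .$$

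Triangularizing each $A_i$ over $\mathbf C$ makes $A$ block triangular. Its diagonal blocks are the matrices $N(t)$, where $t_i$ runs over the eigenvalues of $A_i$. The block $N(\nu)$ occurs once. Every other block has Hermitian part $N(\operatorname{Re}t)<N(\nu)$, so its eigenvalues have real parts below the top eigenvalue of $N(\nu)$. Take $\zeta$ to be the tensor product of the dominant eigenvectors of the $A_i$. ∎

**Theorem 2:** For $\Phi:\mathbf R^k\to\mathbf R$ the following are equivalent.

(a) There is a polynomial system $\dot x=f(x,u)$ on a smooth semialgebraic manifold, with rational readout, such that for almost every $u$ an exponentially stable equilibrium attracts almost every initial state and has output $\Phi(u)$.

(b) $\Phi$ is semialgebraic.

(c) Statement (a) holds for equation (2) on the rank one projections, with $N$ and $\Omega$ affine in $u$ and readout $\operatorname{tr}(CH)/\operatorname{tr}(C'H)$.

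If $\Phi$ is semialgebraic and bounded, the readout can be taken to be $\operatorname{tr}(CH)$.

**Proof:** The pairs $(u,x)$ for which $x$ is an equilibrium with Hurwitz linearization form a semialgebraic set. Under (a) this set has exactly one point over almost every $u$, since a second one would attract an open set. Thus (a) implies (b). Clearly (c) implies (a).

Let $\Phi$ be semialgebraic and bounded. After scaling, $|\Phi|<1$, and we can write $\Phi=2\psi/(1+\psi^2)$ with $\psi$ semialgebraic. Apply lemma 4, and let $X_j$ be the semialgebraic set on which $j$ is the first index with $g\psi=a_j$. Then

$$\Phi=\sum_j1_{X_j}\,\frac{2ga_j}{g^2+a_j^2}.$$

The $j$th fraction is twice an entry of $\Pi(S_j)$, where $S_j=(g,a_j)^T(g,a_j)$. The indicator functions are obtained as before. By (5),

$$\Phi=\operatorname{tr}\big(C\,\Pi(S(\nu(u)))\big)$$

for a symmetric polynomial matrix $S(v)$ and a list $\nu$ of dominant functions.

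Lemma 2 holds at every point where $S$ has a dominant eigenvalue. In particular it holds at $v=\nu(u)$ for generic $u$, so we may replace $S$ by an affine matrix. Lemma 5 then gives $\Phi=\operatorname{tr}((C\otimes I)\Pi(A(u)))$. Let $N$ and $\Omega$ be the symmetric and skew symmetric parts of $A$.

For unbounded $\Phi$, carry out this construction for $\Phi/(1+\Phi^2)$ and $1/(1+\Phi^2)$ together. ∎

## The Size of a Realization

With a continuous readout, the output of (1) can jump only where eigenvalues of $N$ collide. This leads to lower bounds on $m$.

Let $N$ have polynomial entries of degree at most $D$. By Gauss's lemma, the monic squarefree part of its characteristic polynomial has polynomial coefficients. Let

$$\delta(u)=\prod_{i<j}(\mu_i-\mu_j)^2$$

be its discriminant. This polynomial is nonzero and nonnegative. The $\mu_i$ grow at most like $|u|^D$, so $\deg\delta\le Dm(m-1)$.

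**Lemma 6:** Let $Q$ and $h$ be continuous. Suppose that the limiting output of (1) is within $\eta\geq 0$ of $\Phi(u)$ for almost every $u$ and $\Theta$. Near any point where $\delta\ne0$, there is a continuous function which is within $\eta$ of $\Phi$ almost everywhere.

**Proof:** Near such a point the eigenvalues of $N$ have constant multiplicities, so there is a continuous ordered orthonormal eigenbasis. Placing the ordered eigenvalues of $Q(u)$ on the diagonal in this basis gives a continuous $H(u)\in\mathcal M(u)$. By lemma 1 and the continuity of $h$, for almost every $u$ the output is within $\eta$ of $\Phi(u)$ on all of $\mathcal M(u)$. The required function is $h(H(u),u)$. ∎

The *branching program size* $s(g)$ of a polynomial $g$ is the least $s$ for which

$$g(u)=e_1^T(I-A(u))^{-1}e_s$$

with $A$ affine, strictly upper triangular and $s$ by $s$. It is polynomially equivalent to Valiant's determinantal complexity.

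We use two published facts. The coefficients of the characteristic polynomial of an affine matrix have branching programs of size polynomial in its order [12]. In characteristic zero, every factor of a polynomial $g$ in $k$ variables has a branching program of size polynomial in $s(g)$ and $k$ [13].

**Theorem 3:** Let $g\in\mathbf R[u_1,\dots,u_k]$ be irreducible and take both signs. Let $m(g)$ be the least size of a system (1), with $N$ affine and $Q,h$ continuous, which computes $\operatorname{sign}g$. Then

$$m(g)\le2s(g)+2\qquad\text{and}\qquad s(g)\le(k\,m(g))^c$$

for an absolute constant $c$. The first bound is attained with constant $Q$ and a linear readout.

**Proof:** For the first bound we use a symmetric determinantal representation (compare [14]). With $R=I-A$, let

$$M=\begin{bmatrix}0&R&-e_s\\R^T&0&e_1\\-e_s^T&e_1^T&0\end{bmatrix}.$$

The leading $2s$ by $2s$ block has $s$ positive and $s$ negative eigenvalues, and its Schur complement is $2g$. Thus $M$ is nonsingular when $g\ne0$. It has $s+1$ positive eigenvalues if $g>0$, and $s$ if $g<0$.

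Take $N=M\oplus0$, and let $Q$ be a projection of rank $s+1$. By lemma 1 the last diagonal entry of $H(\infty)$ is $0$ if $g>0$ and $1$ if $g<0$. Since $\operatorname{tr}H$ is a nonzero constant, $\operatorname{sign}g$ is a linear readout.

Conversely, suppose that a system of size $m$ computes $\operatorname{sign}g$. Let $\chi(u)$ be the lowest coefficient of

$$\det(tI-N\otimes I+I\otimes N),$$

as a polynomial in $t$, which is not identically zero. Where $\delta=0$, generically distinct eigenvalues of $N$ coincide. The multiplicity of the root $t=0$ then increases, and so $\chi=0$.

By lemma 6, $\chi$ vanishes at every nonsingular real zero of $g$. Choose $i$ with $\partial_ig\not\equiv0$. Then $\chi\,\partial_ig$ vanishes at all real zeros of $g$. An irreducible polynomial which changes sign generates the ideal of its real zero set [9, Theorem 4.5.1], and hence $g$ divides $\chi$. The two facts quoted above give the second bound. ∎

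For example, the sign of a determinant can be computed at polynomial size. The sign of a permanent can be so computed if and only if the permanent has polynomial determinantal complexity over $\mathbf R$, contrary to Valiant's conjecture.

## Linear Programming

The construction in [1] maximizes $\langle c,x\rangle$ over a polytope using matrices with one row for each vertex. One might hope to do much better with a nondiagonal $N$, another spectrum for $Q$, or a nonlinear readout. The next theorem determines the least size up to a quadratic gap. Its upper bound is the familiar use of edge directions in combinatorial optimization [15].

**Theorem 4:** Let $X$ be a polytope whose edges have $w\ge1$ distinct directions. Let $2\eta$ be less than the length of its shortest edge. Consider a system (1) of size $m$, with $Q,h$ continuous and $N(c)$ polynomial of degree at most $D$. Suppose that, for almost every $c$ and $\Theta$, its limiting output is within $\eta$ of the vertex maximizing $\langle c,x\rangle$. Then

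$$Dm(m-1)\ge2w .$$

Conversely, there is such a system with $D=1$, $\eta=0$ and $m=w+1$.

**Proof:** Let $[v,v']$ be an edge. The vectors $c$ for which it is the optimal face form a nonempty relatively open subset of the hyperplane $\langle c,v-v'\rangle=0$. Near each of them the optimum is $v$ on one side and $v'$ on the other. Since $|v-v'|>2\eta$, lemma 6 shows that $\delta$ vanishes on this subset, and hence on the hyperplane. Because $\delta\ge0$, it is divisible by $\langle c,v-v'\rangle^2$. Thus $\deg\delta\ge2w$.

For the converse let $d_1,\dots,d_w$ represent the edge directions. Take

$$N=\operatorname{diag}(0,\langle c,d_1\rangle,\dots,\langle c,d_w\rangle),$$

and let $Q$ have distinct eigenvalues. For generic $c$ the limit is one of finitely many diagonal matrices, and it determines the signs of all the $\langle c,d_i\rangle$. These signs identify the one vertex with no improving edge. Choose $h$ by interpolation. ∎

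Consider the $n$ by $n$ assignment problem, with $n\ge2$. A Hamiltonian cycle of the complete bipartite graph contains exactly two perfect matchings. The doubly stochastic matrices supported on the cycle therefore form an edge, and the direction of this edge has the cycle as its support. There are $n!(n-1)!/2$ such cycles, so

$$m>\frac{n!}{\sqrt{Dn}} .$$

The construction in [1] has $m=n!$. Among affine encodings it is optimal to within a factor of $\sqrt n$.

If every two vertices of $X$ span an edge, as for cyclic polytopes in $\mathbf R^4$, that construction is exactly optimal among affine encodings. Indeed, two parallel edges would give a trapezoid with crossing diagonals, so all edge directions are distinct.

## The Sorter

Finding the ranks of $n$ numbers is a linear program over the permutohedron, which has $n(n-1)/2$ edge directions. By theorem 4, a double bracket system which does this with affine encoding and continuous readout has size at least $n$. General quadratic systems can sort with far fewer state variables than an $n$ by $n$ matrix has entries. The proof below combines a degree count in the manner of Ben-Or [16] with sorting networks, which Goemans [17] used for linear descriptions of the permutohedron.

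**Theorem 5:** Consider polynomial systems $\dot x=f(x,u)$, $y=Cx$ on $\mathbf R^d$, of degree at most two in $x$. Require that, for almost every $u\in\mathbf R^n$, almost every solution converge to an exponentially stable equilibrium at which $y$ is the sorted list. The least possible $d$ satisfies

$$\log_2n!\le d\le O(n\log n).$$

**Proof:** Consider the complex variety $\{f=0,\ \det\partial_xf\ne0\}$. Its projection to $u$-space is a local isomorphism, so each irreducible component has a point over generic $u$. For each permutation $\pi$, the identity $Cx=\pi u$ holds on some component. Otherwise the inputs for which it has a solution would lie in a hypersurface. Hence there are at least $n!$ nondegenerate zeros of $f$ over generic $u$. Bézout's theorem gives $n!\le2^d$.

For the upper bound consider

$$\dot\xi=(a(t)-\eta)\xi,\qquad\dot\eta=\xi^2-\eta,\qquad\xi(0)\ne0,$$

where $a(t)\to a\ne0$ exponentially. We claim that $\eta\to\max(a,0)$ exponentially. We have

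$$\frac d{dt}(\xi^2+\eta^2)=2a(t)\xi^2-2\eta^2 .$$

This excludes finite escape and settles the case $a<0$.

If $a>0$, the function $E=(\eta-a)^2+\xi^2-a\log\xi^2$ is proper and bounded below on $\{\xi\ne0\}$, and

$$\dot E=-2(\eta-a)^2+2(a(t)-a)(\xi^2-a).$$

Since $|\xi^2-a|\le2E+\text{const}$, Gronwall's inequality shows that $E$ is bounded, and hence convergent. The limit set is invariant under the limiting equation and $E$ is constant on it. This forces $\eta=\xi^2=a$. In both cases the linearization at the limit is Hurwitz, and the claim follows.

Take a sorting network with $O(n\log n)$ comparators [18]. Replace a comparator having inputs $b,b'$ by the system above, with $a(t)=b-b'$ and outputs $b-\eta$, $b'+\eta$. Every wire carries a linear function of $(x,u)$, so the whole system is quadratic. If the $u_i$ are distinct and no $\xi(0)$ vanishes, it sorts, by induction along the network. Its linearization at the limit is block triangular and Hurwitz. ∎

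## Relationship with Other Realization Theorems

The functions in $\mathcal A$ are outputs of the parametric matrix models of [3], and theorem 1 identifies them exactly. Hemery and Fages [4] stabilize a branch of $p(u,y)=0$ by $\dot y=\pm p(u,y)$, with the initial state selecting the branch. Mis, Lassas and de Hoop [19] represent bounded semialgebraic functions by a homotopy followed from a prescribed initial state. In theorem 2 almost every initial state gives the right branch, and the dynamics are those of a bilinear system viewed on projective space.

Kummer [7] showed that a hyperbolic polynomial without real singularities divides a definite determinant. Kummer and Netzer [8] showed that the cone of a strictly hyperbolic polynomial is spectrahedral. These results prescribe eigenvalues. Lemma 2 prescribes an eigenprojection and lets the eigenvalue change, and it needs no smoothness hypothesis.

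Theorems 1 and 2 give no useful bound on size, and no rate of convergence which is uniform in $u$. The lower bounds in theorems 3 and 4 concern equation (1) started from almost every $\Theta$. They do not apply to specially prepared initial states, or to the approximation of optimal values.

## Appendix

Here we find the top eigenspace of the operator $N$ defined by (4). Fix $u$ and substitute

$$x_j=\Gamma_j(\omega)\cdots\Gamma_1(\omega)v_j .$$

The norm is unchanged, and the form becomes $\rho\sum\langle v_j,v_{j-1}\rangle$. The end conditions become $v_0=V\xi$ and $v_d=W'\eta$, where $W'=(\Gamma_d\cdots\Gamma_1)^TW$ is an isometry. By (3),

$$W'^TV=V^TW'=B.$$

The identity

$$\|v\|^2\mp\sum_{j=1}^d\langle v_j,v_{j-1}\rangle=\tfrac12\sum_{j=1}^d|v_j\mp v_{j-1}|^2$$

puts the spectrum of $N/\rho$ in $[-1,1]$. An eigenvalue $\pm1$ would require $V\xi=\pm W'\eta\ne0$, which is impossible because $\|B\|<1$. Every eigenvalue of $N$ is thus $\rho\cos\varphi$ with $0<\varphi<\pi$. The eigenvector equations are

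$$v_{j+1}+v_{j-1}=2\cos\varphi\;v_j\quad(0<j<d),$$

$$V^Tv_1=\cos\varphi\;\xi,\qquad W'^Tv_{d-1}=\cos\varphi\;\eta .$$

The recurrence and the first end condition give

$$v_j=\cos(j\varphi)V\xi+\sin(j\varphi)\zeta,\qquad V^T\zeta=0 .\tag{7}$$

Applying $V^T$ at $j=d$ yields $B\eta=\cos(d\varphi)\xi$. The same argument from the other end yields $B\xi=\cos(d\varphi)\eta$.

Let $\cos\theta$ be the largest eigenvalue of $B$, so that $0<\theta<\pi/2$. Suppose that $d\varphi\le\theta$. If $\xi=0$, then $\eta=0$ because $B$ is invertible, and (7) at $j=d$ gives $\zeta=0$ and $v=0$. Hence $\xi\ne0$, and $B^2\xi=\cos^2(d\varphi)\xi$. Since $B$ is positive definite, this forces

$$d\varphi=\theta,\qquad B\xi=\cos\theta\;\xi,\qquad\eta=\xi,\qquad\zeta=\frac{W'\xi-\cos\theta\,V\xi}{\sin\theta}.\tag{8}$$

Conversely, let $\xi$ be any top eigenvector of $B$, and define $v$ by (7) and (8). Then $V^T\zeta=0$, $v_d=W'\xi$ and $W'^Tv_j=\cos(\theta-j\varphi)\xi$, so all the eigenvector equations hold.

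The largest eigenvalue of $N$ is therefore $\rho\cos(\theta/d)$, and $x\mapsto\xi$ is an isomorphism between the top eigenspaces of $N$ and $B$. Finally, $\zeta\perp V\xi$ and $|\zeta|=|\xi|$. Hence $|v_j|=|\xi|$ for every $j$, and

$$\|x\|^2=d\,|\xi|^2 .$$
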